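# Epi-Distance Convergence of Sums of Convex Functions under Orthogonal Transversality: A Sharp Threshold in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberhard and Wenczel proved that the sum of two epi-distance convergent families of closed convex functions converges if $0\in\operatorname{sqri}(\operatorname{dom}f_w-\operatorname{dom}g_w)$ and the spaces $X_v=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$ meet a closed linear complement of $X_w$ only at $0$. We ask whether this complement, which need not exist, can be replaced by the set of vectors Birkhoff orthogonal to $X_w$. Let $1<p<\infty$. The replacement is valid in $\ell_p$, but not in $L_p[0,1]$ for $p\ne2$. In the latter space, avoiding orthogonality by a margin $C\varepsilon^{2p/|p-2|}$, where $\varepsilon$ is the one-sided gap from $X_w$ to $X_v$, is sufficient for large $C$ and insufficient for small $C$. For a nonzero, uniformly convex and smooth Banach space $E$, the replacement is valid in $L_p([0,1];E)$ exactly when $p=2$ and the duality map of $E$ is Lipschitz and strongly monotone.

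## 1. Introduction

Epi-distance (Attouch–Wets) convergence is a standard tool for approximating convex problems in infinite dimensions, but addition does not preserve it. Let $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ be closed proper convex functions on a Banach space $X$, converging in this sense to $f_w$ and $g_w$ as $v\to w$. Beer and Lucchetti [3] and Azé and Penot [2] obtained $f_v+g_v\to f_w+g_w$ under interiority conditions. Eberhard and Wenczel [6, Theorem 4.9] reached the relative condition of Attouch and Brézis [1],
$$0\in\operatorname{sqri}(\operatorname{dom}f_w-\operatorname{dom}g_w).\tag{1.1}$$
Writing $X_v=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$, they also require a closed linear complement $Y_w$ of $X_w$ with $X_v\cap Y_w=\{0\}$ near $w$. Further continuity results for sums are given by Penot and Zălinescu [14].

The condition on $Y_w$ is attractive because it involves no estimate. However, every Banach space not isomorphic to a Hilbert space has uncomplemented subspaces [10]. In a Hilbert space one would take the orthogonal complement, and this choice makes sense in general: the *metric complement* of a subspace $M$ is the cone
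$$Y(M)=\{x\in X\mid \|x\|=d(x,M)\}.$$
In a uniformly convex space, every vector splits uniquely into an element of $M$ and an element of $Y(M)$. It is therefore natural to ask whether the theorem of [6] holds under (1.1) and
$$X_v\cap Y(X_w)=\{0\}\quad\text{for all }v\text{ near }w.\tag{1.2}$$

Let $1<p<\infty$. We show that the answer is yes in $\ell_p$, whether or not $X_w$ is complemented (Theorem 4.3). In $L_p[0,1]$ with $p\neq2$ the answer is no, and we find the exact order of the failure. Let $\theta(M,N)$ be the one-sided gap from $M$ to $N$. The sums converge if (1.2) is strengthened to
$$1-\theta(X_v,X_w)>C\,\theta(X_w,X_v)^{\gamma},\qquad\gamma=\frac{2p}{|p-2|},\tag{1.3}$$
with a suitable $C=C(p)$ (Theorem 4.5). Our main construction shows that (1.3) is insufficient for small $C>0$ (Theorem 5.4). More generally, $1/\gamma=1/s-1/q$ gives the optimal exponent for the class of spaces with smoothness of power type $s$ and convexity of power type $q>s$.

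A second construction settles the question for $L_p([0,1];E)$ with $E$ uniformly convex and smooth (Theorem 6.4). Among these spaces, (1.2) can suffice only in those isomorphic to Hilbert space, and it does not suffice in all of them. We do not characterise all Banach spaces in which (1.2) suffices.

The geometric background is the Krein–Krasnosel'skii–Milman lemma: if $M$ is finite-dimensional and $\dim N>\dim M$, then $N\cap Y(M)\ne\{0\}$. Ostrovskii [13] surveys this lemma and its limitations in infinite dimensions. Here $N$ will exceed $M$ in the sense that a hyperplane of $N$ is very close to $M$. We prove that the lemma then survives in $\ell_p$, whereas in $L_p$, $p\ne2$, the unit sphere of $N$ can stay uniformly away from orthogonality. Condition (1.2) also occurs for ranges of operators in the work of Cao and Xue [4], under a quasi-additivity assumption that linearises the problem (see Remark 7.3).

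We use several known ideas. The reduction to subspaces in Section 3 follows the pattern of [2, 6], and we claim no novelty for it. Weak continuity of duality maps is a classical way of distinguishing $\ell_p$ from $L_p$ [12], and Lipschitz metric projections were studied by Holmes and Kripke [7]. Lin and Sternfeld [9] constructed Lipschitz maps without approximate fixed points. We need a map without approximate fixed points whose only nonlinearity is a prescribed power function. We obtain it by combining the parity rule of Simon and Tomkowicz [15] with an approximation argument of the kind used by Cybenko [5].

## 2. Preliminaries

All spaces are real Banach spaces and all subspaces are closed. The closed unit ball is $B$, and $X\times\mathbb R$ carries the box norm. We write $\Gamma(X)$ for the closed proper convex functions on $X$, $\delta_C$ for the indicator function of $C$, and $M^\perp\subseteq X^*$ for the annihilator of $M$. For convex $C$ containing $0$, the relation $0\in\operatorname{sqri}C$ means that $\bigcup_{\lambda>0}\lambda C$ is a closed subspace.

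We abbreviate $L_p[0,1]$ to $L_p$ and $L_p([0,1];E)$ to $L_p(E)$. Put $t^{\langle\alpha\rangle}=|t|^\alpha\operatorname{sgn}t$. For $0<\alpha\le1\le\beta$ we have the elementary inequalities
$$|a^{\langle\alpha\rangle}-b^{\langle\alpha\rangle}|\le2^{1-\alpha}|a-b|^\alpha,\qquad|a^{\langle\beta\rangle}-b^{\langle\beta\rangle}|\ge2^{1-\beta}|a-b|^\beta.\tag{2.1}$$

If $X$ is uniformly convex, the nearest-point map $P_M$ onto a subspace $M$ is single-valued and continuous, and $Y(M)=P_M^{-1}(0)$. It satisfies
$$P_M(\lambda x+m)=\lambda P_Mx+m\quad(\lambda\in\mathbb R,\ m\in M),\qquad\|P_Mx\|\le2\|x\|.$$
If $X$ is smooth, its duality map $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$, and $x\in Y(M)$ if and only if $Jx\in M^\perp$.

**Definition 2.1.** Let $1<s\le2\le q<\infty$. We call $X$ an *$(s,q)$-space* if there are $S,\kappa>0$ such that
$$\|x+h\|+\|x-h\|\le2+S\|h\|^s\qquad(\|x\|=1,\ h\in X),\tag{2.2}$$
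$$\|(x+y)/2\|\le1-\kappa\|x-y\|^q\qquad(x,y\in B).\tag{2.3}$$
When $s<q$ we put $\gamma=sq/(q-s)$.

A Banach lattice that is $s$-convex and $q$-concave, with both constants equal to one, is an $(s,q)$-space [11, Theorem 1.f.1]. By Minkowski's inequality this covers iterated $\ell_s$- and $\ell_q$-sums of $\mathbb R$, $L_s$ and $L_q$. In particular it covers $L_p$ with $\{s,q\}=\{2,p\}$, for which $\gamma=2p/|p-2|$ when $p\ne2$.

**Definition 2.2.** The duality map of a smooth space is *regular* if it is Lipschitz and strongly monotone, that is, if there are $L,c>0$ such that for all $x,y$
$$\|Jx-Jy\|\le L\|x-y\|,\qquad\langle Jx-Jy,x-y\rangle\ge c\|x-y\|^2.$$

Integration along segments shows that a space with regular duality map is a $(2,2)$-space. It therefore has type 2 and cotype 2 [11, Section 1.e], and is isomorphic to a Hilbert space by Kwapień's theorem [8].

## 3. Epi-Distances and Gaps

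For $f,f'\in\Gamma(X)$, let $\operatorname{haus}_\rho(f,f')$ be the infimum of the $\varepsilon>0$ such that
$$\operatorname{epi}f\cap\rho B\subseteq\operatorname{epi}f'+\varepsilon B\quad\text{and}\quad\operatorname{epi}f'\cap\rho B\subseteq\operatorname{epi}f+\varepsilon B.$$
Epi-distance convergence $f_v\to f_w$ means that $\operatorname{haus}_\rho(f_v,f_w)\to0$ for every $\rho>0$. The one-sided gap between subspaces is
$$\theta(M,N)=\sup\{d(m,N)\mid m\in M\cap B\}.$$
Note that $\theta(N,M)<1$ implies $N\cap Y(M)=\{0\}$.

**Definition 3.1.** Two families in $\Gamma(X)$, indexed by a topological space $W$, are *admissible* if $f_v\to f_w$ and $g_v\to g_w$ as $v\to w$, and (1.1) holds. For sequences we take $w=\infty$. The space $X$ has the *orthogonal sum property* if $f_v+g_v\to f_w+g_w$ for all admissible families satisfying (1.2).

Put
$$D_v(\rho)=\{f_v\le\rho\}\cap\rho B-\{g_v\le\rho\}\cap\rho B\subseteq X_v.$$

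**Lemma 3.2.** *For admissible families, $\theta(X_w,X_v)\to0$. If also $\theta(X_v,X_w)\to0$, then $f_v+g_v\to f_w+g_w$, and there are $\eta,R>0$ such that*
$$X_v\cap\tfrac\eta4B\subseteq D_v(R)\quad\text{for all }v\text{ in a neighbourhood of }w.\tag{3.1}$$

*Proof.* By (1.1) and Baire's theorem, there are $\rho,\eta>0$ with $X_w\cap\eta B\subseteq\overline{D_w(\rho)}$; see [6, (4.4)]. Put $R=\rho+1$ and
$$e_v=\max\{\operatorname{haus}_\rho(f_v,f_w),\operatorname{haus}_\rho(g_v,g_w)\}.$$
When $e_v<1$, approximating the epigraph points of height $\rho$ gives
$$d(m,D_v(R))\le2e_v\qquad(m\in X_w\cap\eta B).\tag{3.2}$$
Hence $\theta(X_w,X_v)\le2e_v/\eta\to0$.

Now assume $\theta(X_v,X_w)\to0$. For $v$ near $w$ we have $\theta(X_v,X_w)<1/4$ and $2e_v<\eta/8$. Then (3.2) shows that $U=X_v\cap\frac\eta2B$ satisfies $U\subseteq D_v(R)+\frac12U$. By iteration, each $x\in U$ can be written as $\sum_{k\ge0}2^{-k}(a_k-b_k)$, with $a_k$ and $b_k$ in the two closed bounded convex sets defining $D_v(R)$. Thus
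$$x/2=\sum_k2^{-k-1}a_k-\sum_k2^{-k-1}b_k\in D_v(R),$$
which proves (3.1).

Fix $K>0$, and choose $L\ge K$ with $f_w,g_w\ge1-L$ on $(K+1)B$. Every point $(x,-L)$ with $x\in KB$ is at distance at least $1$ from both limit epigraphs. So $f_v,g_v\ge-L$ on $KB$ for $v$ near $w$.

Let $(i,j)$ be $(v,w)$ or $(w,v)$, and let $(x,\lambda)\in\operatorname{epi}(f_i+g_i)\cap KB$. The points $(x,f_i(x))\in\operatorname{epi}f_i$ and $(x,\lambda-f_i(x))\in\operatorname{epi}g_i$ have norm at most $K+L$. Given $\varepsilon>0$, they lie within $\varepsilon$ of points $(a,\alpha)\in\operatorname{epi}f_j$ and $(b,\beta)\in\operatorname{epi}g_j$, for all $v$ in a neighbourhood independent of $(x,\lambda)$.

Put $t=8\varepsilon/\eta$. By (3.1), $b-a=t(a'-b')$ for some $a',b'\in RB$ with $f_j(a'),g_j(b')\le R$. Since $a+ta'=b+tb'$, convexity gives
$$\Big(\frac{a+ta'}{1+t},\ \frac{\alpha+\beta+2tR}{1+t}\Big)\in\operatorname{epi}(f_j+g_j).$$
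This point is within $2\varepsilon+t(2R+K)$ of $(x,\lambda)$. As $\varepsilon$ is arbitrary, the sums converge. □

**Definition 3.3.** Subspaces $(M,N)$ form an *$\varepsilon$-excess pair* if $N$ has a closed hyperplane $H$ with $\theta(M,H)\le\varepsilon$ and $\theta(H,M)\le\varepsilon$.

**Lemma 3.4.** *Let $(M,N_n)$ be $\varepsilon_n$-excess pairs in $X$, where $0<\varepsilon_n\to0$. There are admissible sequences with $X_\infty=M$ and $X_n=N_n$ such that, for every $n$:*

(a) *$0\in\operatorname{sqri}(\operatorname{dom}f_n-\operatorname{dom}g_n)$;*

(b) *$\operatorname{haus}_\rho(f_n,f_\infty)\le\rho\varepsilon_n$ and $\operatorname{haus}_\rho(g_n,g_\infty)\le\varepsilon_n$ for all $\rho>0$;*

(c) *$f_n+g_n=1+\delta_{\{0\}}$, whereas $f_\infty+g_\infty=\delta_{\{0\}}$.*

*Proof.* Let $H_n$ be the hyperplane in Definition 3.3, and choose a unit vector $e_n\in N_n\setminus H_n$. Put $f_n=\delta_{H_n}$, $f_\infty=\delta_M$ and $g_\infty=\delta_{\{0\}}$. Let $g_n(te_n)=1-t/\varepsilon_n$ for $|t|\le\varepsilon_n$, and $g_n=+\infty$ elsewhere.

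The difference of the domains is $H_n+[-\varepsilon_n,\varepsilon_n]e_n$, which generates the cone $N_n$. The estimate for $f_n$ follows from the gap bounds. The estimate for $g_n$ follows from $g_n\ge0$ and $g_n(\varepsilon_ne_n)=0$. The two domains meet only at $0$, which gives (c). □

The next device, also used in [13, Proposition 5.7], lets us keep $M$ fixed.

**Lemma 3.5.** *Let $(M_n,N_n)$ be $\varepsilon_n$-excess pairs in $Z$, and let $1<p<\infty$. In $\ell_p(Z)$ put*
$$\mathbf M=\{x\mid x_k\in M_k\text{ for all }k\},\qquad\mathbf N_n=\{x\mid x_n\in N_n,\ x_k\in M_k\text{ for }k\ne n\}.$$
*Then $(\mathbf M,\mathbf N_n)$ is an $\varepsilon_n$-excess pair and $\theta(\mathbf N_n,\mathbf M)\le\theta(N_n,M_n)$. If $N_n\cap Y(M_n)=\{0\}$, then $\mathbf N_n\cap Y(\mathbf M)=\{0\}$.*

*Proof.* The required hyperplane is $\{x\in\mathbf N_n\mid x_n\in H_n\}$, and the gap bounds follow by changing only the $n$th coordinate. The other assertions follow from
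$$d(x,\mathbf M)=d(x_n,M_n)\le\|x_n\|\le\|x\|\qquad(x\in\mathbf N_n).\qquad\square$$

All these properties of pairs of subspaces are preserved by linear isometric embeddings.

**Remark 3.6.** The orthogonal sum property forces reflexivity. Otherwise James's theorem provides a functional that does not attain its norm. Its kernel $M$ has $Y(M)=\{0\}$, and Lemma 3.4 applies with $N_n=X$.

## 4. Sufficient Conditions for Convergence of Sums

**Lemma 4.1.** *If $\theta(M,N)<\varepsilon$ and $\theta(N,M)>d>0$, then $N$ has a closed hyperplane $H$ with $\theta(M,H)\le\varepsilon(1+1/d)$.*

*Proof.* Choose unit vectors $x\in N$ and $x^*\in M^\perp$ with $x^*(x)>d$, and put $H=N\cap\ker x^*$. Given $m\in M\cap B$, take $n\in N$ with $\|m-n\|<\varepsilon$. Then $|x^*(n)|<\varepsilon$, so the point $n-x^*(n)x/x^*(x)$ of $H$ is within $\varepsilon+\varepsilon/d$ of $m$. □

**Lemma 4.2.** *Suppose that $X=\ell_p$ with $1<p<\infty$, or that $X$ has a regular duality map. There is $\theta_0>0$ such that, whenever $\theta(M,H)<\theta_0$, every coset $e+H$ meets $Y(M)$. In $\ell_p$ one may take $\theta_0=1/2$.*

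*Proof.* Write $\theta=\theta(M,H)$. First let $X=\ell_p$ and $\theta<1/2$. For a finite-dimensional $F\subseteq M$, consider the continuous map
$$\Phi:F\to F,\qquad\Phi(m)=-P_F(e+P_Hm-m).$$
Since $\|\Phi(m)\|\le2\|e\|+2\theta\|m\|$, it preserves the ball of radius $R=2\|e\|/(1-2\theta)$. Let $m_F$ be a fixed point given by Brouwer's theorem. Then $x_F=e+P_Hm_F$ satisfies $P_Fx_F=0$ and $\|x_F\|\le\|e\|+2R$. In particular $x_F^{\langle p-1\rangle}$ annihilates $F$.

Take increasing finite-dimensional spaces $F_k$ with union dense in $M$. Along a subsequence, $x_{F_k}$ converges weakly to some $x\in e+H$. The vectors $x_{F_k}^{\langle p-1\rangle}$ are bounded in $\ell_{p/(p-1)}$ and converge coordinatewise, hence weakly, to $x^{\langle p-1\rangle}$. This limit annihilates every $F_k$, so $x\in Y(M)$.

Now let $J$ be regular, with constants $L,c$. For $x_1,x_2\in X$ put $y_i=x_i-P_Mx_i$. Since $Jy_i\in M^\perp$,
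$$c\|y_1-y_2\|^2\le\langle Jy_1-Jy_2,x_1-x_2\rangle\le L\|y_1-y_2\|\,\|x_1-x_2\|.$$
Thus $P_M$ is $\Lambda$-Lipschitz, where $\Lambda=1+L/c$. Take $\theta_0=1/\Lambda$, and define $z_0=e$ and $z_{k+1}=z_k-P_HP_Mz_k$. The point $z_{k+1}$ lies within $\theta\|P_Mz_k\|$ of $z_k-P_Mz_k\in Y(M)$. Hence
$$\|P_Mz_{k+1}\|\le\Lambda\theta\|P_Mz_k\|,\qquad\|z_{k+1}-z_k\|\le2\|P_Mz_k\|.$$
So $z_k$ converges to a point of $(e+H)\cap Y(M)$. □

**Theorem 4.3.** *The spaces $\ell_p$, $1<p<\infty$, and all spaces with regular duality map have the orthogonal sum property.*

*Proof.* Consider admissible families satisfying (1.2). By Lemma 3.2 it suffices to show that $\theta(X_v,X_w)\to0$. Otherwise there is $d>0$ such that every neighbourhood of $w$ contains a $v$ with $\theta(X_v,X_w)>d$. Since $\theta(X_w,X_v)\to0$, Lemma 4.1 gives, for such $v$ close enough to $w$, a hyperplane $H$ of $X_v$ with $\theta(X_w,H)<\theta_0$. Lemma 4.2 with $e\in X_v\setminus H$ now gives a nonzero vector in $X_v\cap Y(X_w)$, contradicting (1.2). □

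In a general $(s,q)$-space we obtain approximately orthogonal vectors.

**Lemma 4.4.** *Let $X$ be an $(s,q)$-space with $s<q$, and put $C=(8S\kappa^{-s/q})^{q/(q-s)}$. If $\varepsilon=\theta(M,N)\le1/16$, then*
$$\theta(N,M)\le8\varepsilon\qquad\text{or}\qquad1-\theta(N,M)\le C\varepsilon^\gamma.$$

*Proof.* Put $d=\theta(N,M)$, which we may assume positive. Take a unit vector $x\in N$ with $t=d(x,M)>0$, and set
$$m=P_Mx,\qquad y=x-m,\qquad h=m-P_Nm.$$
Then $\|y\|=t$, $\|h\|\le\varepsilon\|m\|\le2\varepsilon$, and $y+h\in N$. Choose a unit $x^*\in M^\perp$ with $x^*(y)=t$. We have
$$t+x^*(h)\le d(y+h,M)\le d\,\|y+h\|.\tag{4.1}$$
This implies $t(1-d)\le2\|h\|\le4\varepsilon$. Letting $t\to d$ gives $d(1-d)\le4\varepsilon$, which settles the case $d\le1/2$.

If $d>1/2$, take $t>1/2$, so that $\|y+h\|\ge1/4$. Rescaling (2.2) and using $\|y-h\|\ge t-x^*(h)$ gives
$$\|y+h\|\le t+x^*(h)+2S\|h\|^s.$$
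With (4.1), this yields $1-d\le8S\varepsilon^s\|m\|^s$. Since $(x+y)/2\in y+M$, inequality (2.3) gives $t\le1-\kappa\|m\|^q$. Therefore
$$1-d\le8S\kappa^{-s/q}\varepsilon^s(1-t)^{s/q}.$$
Let $t\to d$ and solve for $1-d$. □

**Theorem 4.5.** *Let $X$ be an $(s,q)$-space with $s<q$, and let $C$ be as in Lemma 4.4. If admissible families satisfy*
$$1-\theta(X_v,X_w)>C\,\theta(X_w,X_v)^\gamma\quad\text{for all }v\text{ near }w,$$
*then $f_v+g_v\to f_w+g_w$.*

*Proof.* By Lemmas 3.2 and 4.4, near $w$ we have $\theta(X_v,X_w)\le8\theta(X_w,X_v)\to0$. Apply Lemma 3.2 again. □

## 5. Sharpness of the Margin

We first construct a nonlinear equation with no approximate solution, and then realise it as an orthogonality relation.

Let $\Omega=(\{-1,1\}\times[0,1])^{\mathbb N}$ carry the product of the uniform probability measures. Write its points as $\omega=(\omega_1,\omega_2,\dots)$, with $\omega_1=(\xi,\tau)$. For $z\in L_1(\Omega)$ put
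$$U_1z(\omega)=z(\omega_2,\omega_4,\dots),\qquad U_2z(\omega)=z(\omega_3,\omega_5,\dots),\qquad T=U_1+U_2.$$
Each $U_i$ is an isometry of every $L_r(\Omega)$ into itself, and $\xi,\tau,U_1z,U_2z$ are independent. Let $\chi$ be the characteristic function of $[0,1)$, and define
$$\Psi(z)=\xi\,\big(1-2\chi(Tz+\tau)\big).$$
On sign-valued functions this is the parity rule of [15]. The first half of the next proof is a version of their argument.

**Lemma 5.1.** *$\|z-\Psi(z)\|_1>1/32$ for every $z\in L_1(\Omega)$.*

*Proof.* Let $y$ take values in $\{-1,1\}$. Then $\Psi(y)=\xi\,(U_1y)(U_2y)$ almost everywhere. Let $\mathbb E_n$ be conditional expectation on the first $n$ coordinates, with $\mathbb E_0$ the mean. By independence,
$$\mathbb E_0\Psi(y)=0,\qquad\mathbb E_{2n+1}\Psi(y)=\xi\,(U_1\mathbb E_ny)(U_2\mathbb E_ny),$$
and so $\|\mathbb E_{2n+1}\Psi(y)\|_1=\|\mathbb E_ny\|_1^2$.

Suppose that $\|y-\Psi(y)\|_1\le1/4$. The numbers $a_k=\|\mathbb E_{2^k-1}y\|_1$ then satisfy $a_0\le1/4$ and $a_{k+1}\le a_k^2+1/4$. By induction $a_k\le1/2$ for all $k$. But martingale convergence gives $a_k\to\|y\|_1=1$. Hence $\|y-\Psi(y)\|_1>1/4$.

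For real $a,a'$ we have $\int_0^1|\chi(a+\tau)-\chi(a'+\tau)|\,d\tau\le2|a-a'|$. Integrating first in $\tau$ therefore shows that $\Psi$ is $8$-Lipschitz on $L_1(\Omega)$. For arbitrary $z$, the function $y=\Psi(z)$ is sign-valued, so
$$\tfrac14<\|\Psi(z)-\Psi(y)\|_1\le8\|z-\Psi(z)\|_1.\qquad\square$$

**Lemma 5.2.** *Let $0<\alpha<1$. There are a linear operator $A$, bounded on $L_r$ for every $1\le r\le\infty$, a function $b\in L_\infty$ and a constant $c_0>0$ such that*
$$\|u-(Au+b)^{\langle\alpha\rangle}\|_1\ge c_0\qquad\text{for all }u\in L_1.$$

*Proof.* The function
$$\varphi(t)=(t+1)^{\langle\alpha\rangle}-2t^{\langle\alpha\rangle}+(t-1)^{\langle\alpha\rangle}$$
is continuous, not identically zero, and $O(|t|^{\alpha-2})$ at infinity. So it lies in $L_1(\mathbb R)\cap L_2(\mathbb R)$, and its Fourier transform is nonzero throughout some open interval $I$.

If $k\in L_2(\mathbb R)$ is orthogonal to all translates of $\varphi(\lambda\,\cdot)$, where $\lambda\neq0$, then the integrable function $\hat k\,\overline{\hat\varphi(\cdot/\lambda)}$ has zero Fourier transform. Hence $\hat k=0$ almost everywhere on $\lambda I$. Countably many such intervals cover $\mathbb R\setminus\{0\}$, so the functions $\varphi(\lambda\,\cdot+\beta)$ span a dense subspace of $L_2(\mathbb R)$. Consequently there is a finite sum
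$$\psi(t)=\sum_{j=1}^na_j(\lambda_jt+\beta_j)^{\langle\alpha\rangle}\qquad\text{with}\qquad\|\psi-\chi\|_{L_2(\mathbb R)}\le\tfrac1{128}.$$

Identify $[0,1]$, modulo null sets, with the atomless standard probability space $\Omega\times\{1,\dots,n\}$, where the last factor is uniform. For $u=(u_1,\dots,u_n)$ define
$$Vu=-2\xi\sum_ja_ju_j,\qquad(Au)_j=\lambda_jTVu,\qquad b_j=\lambda_j(T\xi+\tau)+\beta_j.$$
Then $A$ and $b$ have the stated boundedness properties.

Given $u\in L_1$, put $z=\xi+Vu$ and $e=u-(Au+b)^{\langle\alpha\rangle}$. Since $(Au+b)_j=\lambda_j(Tz+\tau)+\beta_j$, we have
$$z-\Psi(z)=-2\xi\Big[(\psi-\chi)(Tz+\tau)+\sum_ja_je_j\Big].$$
Integrating first in $\tau$ and using the Cauchy–Schwarz inequality gives $\|(\psi-\chi)(Tz+\tau)\|_1\le1/128$. By Lemma 5.1,
$$\tfrac1{32}<\tfrac1{64}+2n\max_j|a_j|\,\|e\|_1.$$
Take $c_0=(128\,n\max_j|a_j|)^{-1}$. □

**Proposition 5.3.** *Let $1<s\le2\le q<\infty$ with $s<q$. Let $Z$ be either $(\mathbb R\oplus_sL_s)\oplus_qL_q$ or $(\mathbb R\oplus_qL_q)\oplus_sL_s$. There is $c>0$ such that, for all sufficiently small $\varepsilon>0$, $Z$ contains an $\varepsilon$-excess pair $(M,N)$ with*
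$$\theta(N,M)\le1-c\,\varepsilon^\gamma.$$
*Moreover, $M$ is the range of a linear projection of norm at most $2$.*

*Proof.* Write the elements of $Z$ as $(t,u,y)\in\mathbb R\times L_q\times L_s$. Both norms increase with $|t|$, $\|u\|_q$ and $\|y\|_s$. Both satisfy
$$\|(1,u,0)\|=(1+\|u\|_q^q)^{1/q},\qquad\|(1,0,y)\|=(1+\|y\|_s^s)^{1/s},\tag{5.1}$$
$$\|(1,u,y)\|=1+a+O(a^2)\quad\text{as}\quad a:=\tfrac1q\|u\|_q^q+\tfrac1s\|y\|_s^s\to0.\tag{5.2}$$

Take $A,b,c_0$ from Lemma 5.2 with $\alpha=(s-1)/(q-1)$, and put $K=1+\|A\|_{L_q\to L_q}+\|b\|_\infty$. For $0<\varepsilon<1$ let $r=\varepsilon^{s/(q-s)}$, so that
$$r^q=(\varepsilon r)^s=\varepsilon^\gamma.\tag{5.3}$$
Since $\|\cdot\|_s\le\|\cdot\|_q$, we may define the closed subspaces
$$M=\{(0,u,-\varepsilon u)\mid u\in L_q\},\qquad N=\{(t,u,\varepsilon(Au+trb))\mid t\in\mathbb R,\ u\in L_q\}.$$
The projection $(t,u,y)\mapsto(0,u,-\varepsilon u)$ onto $M$ has norm at most $2$.

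Let $H$ be the hyperplane $t=0$ of $N$. The elements of $M$ and $H$ with the same $u$ have norm at least $\|u\|_q$, and they differ by at most $K\varepsilon\|u\|_q$. Thus $(M,N)$ is a $K\varepsilon$-excess pair. It suffices to prove
$$d(x,M)\le(1-c\,\varepsilon^\gamma)\|x\|\qquad(x\in N)\tag{5.4}$$
for small $\varepsilon$, and then to replace $\varepsilon$ by $\varepsilon/K$.

By density and homogeneity we may assume that $x=(1,ru,\varepsilon ry)$, where $u\in L_q$ and $y=Au+b$. For every $h\in L_q$,
$$x_h:=(1,\ r(u+h),\ \varepsilon r(y-h))\in x+M.$$
Put $k=2^{1/q}-1$, and fix $R\ge1$ with $K^sR^{s-q}\le k/2$. We choose $h$ according to the size of $u$. All constants below are independent of $u$ and $\varepsilon$.

*Case 1: $\|u\|_q\le R$.* Put $G=u^{\langle q-1\rangle}-y^{\langle s-1\rangle}$. Since $y^{\langle s-1\rangle}=(y^{\langle\alpha\rangle})^{\langle q-1\rangle}$, Lemma 5.2, (2.1) and Jensen's inequality give
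$$\|G\|_1\ge2^{2-q}c_0^{\,q-1}=:c_1.$$
Let $I(h)=\frac1q\|u+h\|_q^q+\frac1s\|y-h\|_s^s$, and take $h=-\sigma\operatorname{sgn}G$ with $0<\sigma\le1$. Estimate the first term of $I$ by Taylor's formula and the second by the Hölder bound in (2.1). This gives
$$\begin{aligned}I(h)&\le I(0)+\int Gh+\frac{q-1}2\,\sigma^2\int(|u|+1)^{q-2}+2\sigma^s\\&\le I(0)-c_1\sigma+\frac{q-1}2(R+1)^{q-2}\sigma^2+2\sigma^s.\end{aligned}$$
As $s>1$, we can fix $\sigma$ so that $I(h)\le I(0)-c_2$ with $c_2>0$. Both $I(0)$ and $I(h)$ are uniformly bounded, because $\|y\|_s\le KR$. By (5.2) and (5.3),
$$\|x\|-\|x_h\|\ge c_2\varepsilon^\gamma-O(\varepsilon^{2\gamma}).$$
For small $\varepsilon$ we also have $\|x\|\le2$, and hence $\|x_h\|\le(1-\frac14c_2\varepsilon^\gamma)\|x\|$.

In the remaining cases, take $h=-u$ and put $\rho=r\|u\|_q$. Now $\|u\|_q\ge1$, so $\|y+u\|_s\le K\|u\|_q$. By (5.1),
$$\|x_h\|\le(1+(K\varepsilon\rho)^s)^{1/s},\qquad\|x\|\ge(1+\rho^q)^{1/q}.$$

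*Case 2: $\|u\|_q>R$ and $\rho\le1$.* By (5.3),
$$(K\varepsilon\rho)^s=K^s\|u\|_q^{s-q}\rho^q\le k\rho^q/2.$$
Concavity gives $(1+\rho^q)^{1/q}\ge1+k\rho^q$. Since $\rho\ge r$,
$$\frac{\|x_h\|}{\|x\|}\le\frac{1+k\rho^q/2}{1+k\rho^q}\le1-\frac k4\rho^q\le1-\frac k4\varepsilon^\gamma.$$

*Case 3: $\|u\|_q>R$ and $\rho>1$.* Here $\|x_h\|\le1+K\varepsilon\rho$ and $\|x\|\ge\max\{2^{1/q},\rho\}$. So for small $\varepsilon$,
$$\frac{\|x_h\|}{\|x\|}\le2^{-1/q}+K\varepsilon\le1-\varepsilon^\gamma.$$

The three cases prove (5.4). □

Our main result now follows.

**Theorem 5.4.** *Let $1<s\le2\le q<\infty$ with $s<q$. There are an $(s,q)$-space $X$, a constant $c>0$, positive numbers $\varepsilon_n\to0$ and admissible sequences in $\Gamma(X)$ that satisfy (a)–(c) of Lemma 3.4 and*
$$\theta(X_\infty,X_n)\le\varepsilon_n,\qquad1-\theta(X_n,X_\infty)\ge c\,\varepsilon_n^\gamma.$$
*In particular (1.2) holds and the sums do not converge to $f_\infty+g_\infty$. If $\{s,q\}=\{2,p\}$, one may take $X=L_p$, with $X_\infty$ complemented.*

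*Proof.* Choose sufficiently small $\varepsilon_n\to0$ and the corresponding pairs from Proposition 5.3. Combine them by Lemma 3.5 in $X=\ell_q(Z)$, which is an $(s,q)$-space by Section 2. Then apply Lemma 3.4.

If $\{s,q\}=\{2,p\}$, one of the two choices of $Z$ is $(\mathbb R\oplus_2L_2)\oplus_pL_p$. Use this choice and combine the pairs in $\ell_p(Z)$. Independent standard Gaussian variables span a complemented subspace of $L_p$ isometric to $\ell_2$. Also $\ell_p(L_p)$ is isometric to $L_p$. So $\ell_p(Z)$ is isometric to a complemented subspace of $L_p$. The projections of Proposition 5.3 show that $\mathbf M$ is complemented in $\ell_p(Z)$. Now apply Lemma 3.4 in $L_p$. □

Thus $L_p$ lacks the orthogonal sum property for $1<p<\infty$, $p\ne2$, and in these spaces Theorem 4.5 is sharp up to the value of $C$. By (3.2) and Lemma 3.4(b), $\gamma$ is also the critical exponent when the margin is measured against the epi-distances of the data.

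## 6. Bochner Spaces

To violate the qualitative property we need only an equation without exact solutions. Such equations can be built from any sufficiently steep scalar nonlinearity, by the following converse to the contraction principle.

**Lemma 6.1.** *Let $L>0$, and let $\phi:\mathbb R\to\mathbb R$ be continuous, of at most linear growth, and not $L$-Lipschitz. There are $b\in L_2$ and a linear operator $A$ on $L_2$, with $\|A\|\le1/L$ and no nonzero eigenvalue, such that $z=A(\phi\circ z)+b$ has no solution $z\in L_2$.*

*Proof.* Let $\mathcal H=L_2[-1,1]$. Choose a linear isometry $G:\mathcal H\to L_2$ onto a space of centred Gaussian variables, and a standard Gaussian variable $\zeta\in L_2$ independent of this space. For $\sigma>0$ put $\phi_\sigma(t)=\mathbb E\,\phi(t+\sigma\zeta)$. Its derivative
$$\phi_\sigma'(t)=\sigma^{-1}\,\mathbb E[\zeta\,\phi(t+\sigma\zeta)]$$
is continuous in $\sigma$. As $\phi_\sigma\to\phi$ pointwise when $\sigma\to0$, there are $t_0$ and $\sigma_0>0$ with $|\phi'_{\sigma_0}(t_0)|>L$. Put $\beta(\sigma)=\phi'_\sigma(t_0)$, and choose $\eta>0$ such that
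$$|\beta(\sigma)|>L\qquad\text{whenever }\sigma_0^2\le\sigma^2\le\sigma_0^2+2\eta^2.\tag{6.1}$$

Let $Q$ be multiplication by $t/L$ on $\mathcal H$, and let $a_0(t)=\eta(1-|t|)$. Define
$$A=GQG^*,\qquad b=t_0+\sigma_0\zeta+Ga_0.$$
Then $\|A\|\le1/L$, and $A$ has no nonzero eigenvalue because $Q$ has none.

A solution would have the form $z=t_0+\sigma_0\zeta+Ga$, where $a=QG^*(\phi\circ z)+a_0$. It is Gaussian with mean $t_0$ and variance $\sigma^2=\sigma_0^2+\|a\|^2$. For every $a'\in\mathcal H$,
$$\mathbb E[Ga'\mid z]=\sigma^{-2}\langle a,a'\rangle(z-t_0).$$
It follows that $G^*(\phi\circ z)=\beta(\sigma)a$, and therefore
$$\big(1-\beta(\sigma)t/L\big)\,a(t)=\eta(1-|t|)\quad\text{for almost every }t\in[-1,1].$$
If $|\beta(\sigma)|>L$, then $a$ is not square integrable near the interior point $L/\beta(\sigma)$. Hence $|\beta(\sigma)|\le L$. But then $|a|\le\eta$ almost everywhere, so $\|a\|^2\le2\eta^2$. This contradicts (6.1). □

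**Lemma 6.2.** *Let $F$ be uniformly convex and let $L\ge2$. Suppose that the nearest-point map onto some one-dimensional subspace of $F$ is not $L$-Lipschitz. Then $L_2(F)$ contains a $\frac1{L-1}$-excess pair $(M,N)$ with $N\cap Y(M)=\{0\}$.*

*Proof.* Write the given map as $x\mapsto\pi(x)m$, with $\|m\|=1$. Choose $y\in F$ and a unit vector $h$ such that $\phi(t)=-\pi(y+th)$ is not $L$-Lipschitz. On $\operatorname{span}\{m,h\}$ the function $\pi$ is linear with norm at most $2$, so $y$ lies outside this span. Take $A,b$ from Lemma 6.1 and put
$$M=\{um\mid u\in L_2\},\qquad N=\{ty+um+(Au+tb)h\mid t\in\mathbb R,\ u\in L_2\}.$$
The subspace $H$ given by $t=0$ is closed because $\|A\|\le1/L<1$. It is a hyperplane of $N$, with $\theta(M,H)\le1/L$ and $\theta(H,M)\le1/(L-1)$.

Let $x\in N\cap Y(M)$. Since $(\pi\circ x)m\in M$, we must have $\pi\circ x=0$ almost everywhere. If $t=0$, this says that $u+\pi(h)Au=0$, so $u=0$ and $x=0$. If $t\ne0$, rescale so that $t=1$ and put $z=Au+b$. Then $u=\phi\circ z$, contradicting Lemma 6.1. □

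**Lemma 6.3.** *Let $E$ be uniformly convex and smooth. If the nearest-point maps onto all one-dimensional subspaces of $E\oplus_2\mathbb R$ are $L$-Lipschitz, then the duality map $J$ of $E$ is regular.*

*Proof.* Take $x_1,x_2,m\in E$ and $\eta>0$. Put $\Delta=x_1-x_2$, $a=\langle Jx_1-Jx_2,m\rangle$ and $n=(m,\eta)$. The duality map of $E\oplus_2\mathbb R$ is $(x,t)\mapsto(Jx,t)$, so the points
$$y_i=(x_i,-\langle Jx_i,m\rangle/\eta)$$
lie in $Y(\mathbb Rn)$. The nearest points in $\mathbb Rn$ to $y_1$ and $y_2+\lambda n$ are $0$ and $\lambda n$. Hence, for all real $\lambda$,
$$|\lambda|\,\|n\|\le L\big(\|\Delta-\lambda m\|+|a/\eta+\lambda\eta|\big).$$

First take $m=\Delta$ and $\lambda=1$. Then $a\ge0$, and taking the infimum over $\eta$ gives $\|\Delta\|\le2L\sqrt a$. So $J$ is strongly monotone.

Next take $\|m\|=1$, $\eta=2L$ and $\lambda=-a/\eta^2$. Then $2L|\lambda|\le L(\|\Delta\|+|\lambda|)$, so $|a|\le4L^2\|\Delta\|$. Thus $J$ is Lipschitz. □

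**Theorem 6.4.** *Let $E\ne\{0\}$ be uniformly convex and smooth, and let $1<p<\infty$. Then $L_p(E)$ has the orthogonal sum property if and only if $p=2$ and the duality map of $E$ is regular. In that case $L_p(E)$ is isomorphic to a Hilbert space.*

*Proof.* If $p\ne2$, then $L_p(E)$ contains $L_p$ isometrically. The subspaces of Theorem 5.4 and Lemma 3.4 give a counterexample.

Let $p=2$. The duality map of $L_2(E)$ acts pointwise, so it is regular when that of $E$ is regular. Theorem 4.3 and the remark after Definition 2.2 then apply.

If the duality map of $E$ is not regular, Lemma 6.3 shows that $F=E\oplus_2\mathbb R$ satisfies the hypothesis of Lemma 6.2 for every $L\ge2$. Combine the resulting pairs, with $L\to\infty$, in $\ell_2(L_2(F))$ by Lemma 3.5. This space embeds isometrically in $\ell_2(L_2(E\oplus_2E))$, which is isometric to $L_2(E)$. Lemma 3.4 gives a counterexample. □

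**Remark 6.5.** Let $E$ be $\mathbb R^2$ with the $\ell_p$-norm, where $1<p<\infty$ and $p\neq2$. As $t\to0$ we have $\langle J(1,t)-J(1,0),(0,t)\rangle\sim|t|^p$, so $J$ is not regular. Letting $p\to2$ in the spaces $L_2(E)$ shows that arbitrarily small renormings of separable infinite-dimensional Hilbert space destroy the orthogonal sum property.

## 7. Consequences for Fenchel Duality

The Fenchel dual of minimising $f_v+g_v$ is to maximise $-f_v^*(-y^*)-g_v^*(y^*)$ over $X^*$. By [1], the values agree and the maximum is attained whenever $0\in\operatorname{sqri}(\operatorname{dom}f_v-\operatorname{dom}g_v)$. In [6] the linear complement is also used to select bounded dual solutions. Our sufficient conditions give the same boundedness.

**Corollary 7.1.** *Consider admissible families that satisfy either (1.2) in a space covered by Theorem 4.3, or the hypotheses of Theorem 4.5. For each $K\ge0$ there is $K'$ such that, for $v$ near $w$ with $\inf(f_v+g_v)\ge-K$, the dual problem has a solution of norm at most $K'$.*

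*Proof.* The proofs of both theorems give (3.1). Hence $0\in\operatorname{sqri}(\operatorname{dom}f_v-\operatorname{dom}g_v)$ near $w$, and a dual solution $y^*$ exists. It satisfies
$$f_v^*(-y^*)+g_v^*(y^*)=\sup_{a,b}\{\langle y^*,b-a\rangle-f_v(a)-g_v(b)\}\le K.$$
By (3.1), $\|y^*|_{X_v}\|\le4(K+2R)/\eta$. The supremum depends only on $y^*|_{X_v}$, so any norm-preserving extension of this restriction is again a solution. □

**Remark 7.2.** In the examples of Theorem 5.4, the origin solves every primal problem, and Lemma 3.4(a) gives dual attainment. All the Lagrangians therefore have saddle points. Their saddle values equal $1$ for every $n$, while the value of the limit problem is $0$. So the convergence of saddle values in [6, Corollary 5.8] also fails in $L_p$, $p\ne2$, if the complement condition there is replaced by (1.2).

**Remark 7.3.** For an operator $T_0$ with closed range between uniformly convex spaces, Cao and Xue [4, Proposition 3.6] bound the metric generalised inverse of a nearby operator whose range meets $Y(\operatorname{ran}T_0)$ only at $0$. They assume that the metric generalised inverse of $T_0$ is quasi-additive on the range of the perturbation. This assumption cannot be omitted for operators into $L_p$, $p\ne2$.

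Indeed, in the construction for Theorem 5.4, matching elements with the same $u$ gives a linear isomorphism $S_n$ from $\mathbf M$ onto a hyperplane of $\mathbf N_n$, within $\varepsilon_n$ of the inclusion. Choose a unit vector $e_n\in\mathbf N_n$ outside that hyperplane. On $\mathbf M\oplus_2\mathbb R$ put
$$T_0(m,t)=m,\qquad T_n(m,t)=S_nm+t\varepsilon_ne_n.$$
Then $\|T_n-T_0\|\to0$ and $\operatorname{ran}T_n\cap Y(\operatorname{ran}T_0)=\{0\}$. But $T_n$ is injective and $\|T_n(0,1)\|=\varepsilon_n$, so its metric generalised inverse has norm at least $1/\varepsilon_n$.
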